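# THE PRICE OF FIXING THE SEED IN POLARIZED COMMUNITY DETECTION WITH EXPONENTIAL MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

P-MEAN-2PC asks for two opposing communities in a signed graph that maximize an exponential mean, with parameter $p$, of the net degree balances. Its peeling algorithms fix a bipartition of the nodes, the *seed*, without looking at $p$, and afterwards only delete nodes. We measure what this design costs, in the worst case over graphs with at most $n$ nodes, when the deletions are optimal for each $p$.

If $p>0$ is known up to a factor $1+w$, where $w\le 1/\ln n$, the best $k$ seeds lose a factor $\Theta((1+wn)^{1/(k+1)})$, with absolute constants. Over all values of $p$, they lose between $\Omega((n/\log n)^{1/(k+1)})$ and $n^{1/(k+1)}$. Thus $\Theta(\log n)$ seeds are necessary and sufficient for any constant factor greater than one. Containing an exact optimum for every $p$ can require $2^{\Omega(n/(\log n\log\log n))}$ seeds. Finally, the leading-eigenvector seed loses $\Theta(n)$ for every fixed $p>0$ and $\Theta(\sqrt n)$ for every $p\le0$. The lower bounds need no complexity assumption. The upper bounds are existence statements, not efficient algorithms.

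## 1 INTRODUCTION

Signed graphs record both agreement and conflict, and a basic task in their analysis is to find two groups that are internally friendly and mutually hostile. The 2-POLARIZED-COMMUNITIES (2PC) problem (Bonchi et al., 2019) scores such a pair by the average net degree balance of its members. Anonymous (2027) replaces the average with an exponential mean. The resulting P-MEAN-2PC problem moves from uniformly polarized cores to formations around a hub as $p$ grows.

A solution involves two decisions: which side each node is on, and whether it is kept. The algorithms GenPeel-$p$-2PC and Core-2PC-Peel of Anonymous (2027) adapt only the second decision to $p$. They read the sides from one eigenvector, whatever $p$ is. That work leaves guarantees for both algorithms open. It also points out that the existing analysis at $p=0$ (Gullo et al., 2026) assumes that the seed agrees with an optimal solution.

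One might hope to obtain an unconditional guarantee from a better removal rule, a better seed, or a few restarts. The hope is reasonable, since a single seed contains $2^n-1$ solutions. Indeed, one well-chosen seed loses nothing on balanced graphs, and at most a factor $2$ on any graph when $p\le0$.

We show that this hope fails for $p>0$. Our main tool is a hub whose neighbors form negative cliques. Below a critical value of $p$, the hostility among the neighbors outweighs the hub, and every solution has value $O(1)$. Just above it, the hub wins, but only if almost all of its neighbors are on the correct side. The critical value and the rate of growth beyond it can be set separately. A sequence of such hubs, with incompatible demands on shared neighbors, forces a new seed at every step.

**Contributions.** All bounds below are for the worst case over graphs with at most $n$ nodes.

- We determine the loss of the best $k$ seeds up to an absolute constant on windows $[p_0,(1+w)p_0]$ with $p_0>0$ and $w\le1/\ln n$. On the whole range of $p$, we determine it up to a factor $O((\log n)^{1/(k+1)})$ (Theorems 1 and 2).
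- We show that making the seed-agreement assumption true for all $p$ can take $2^{n^{1-o(1)}}$ seeds (Theorem 3).
- We determine the loss of the eigenvector seed under optimal deletions, for every fixed $p$ (Theorem 4). In particular, GenPeel-$p$-2PC has no $o(n)$ approximation ratio for any fixed $p>0$, and Core-2PC-Peel has no $o(\sqrt n)$ ratio. Changing the removal rule does not help.

The Appendix contains all proofs. We have not optimized the constants.

## 2 RELATED WORK

**Polarized community detection.** Bonchi et al. (2019) round the leading eigenvector to get an $O(\sqrt n)$-approximation for 2PC, and we reuse their rounding in Theorem 4. The weighted problem is QP-Ratio, for which Bhaskara et al. (2012) give an $\tilde O(n^{1/3})$-approximation. They also observe that a star misleads the eigenvalue relaxation, which underlies our example for $p\le0$. The closest work is Anonymous (2027). It shows by example that the pruning property of $p=0$ fails at $p=2$, but gives no lower bound on the approximation ratio of seeded algorithms.

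**Generalized means and portfolios.** For power means in unsigned graphs, Veldt et al. (2021) show that minimum-degree peeling fails for exponents above $1$, and that an exponent-dependent removal rule restores a factor $2$. Our results exclude such a repair in the signed setting.

A *portfolio* is a small set of solutions that approximates every objective in a family (Golovin et al., 2008; Gupta et al., 2025; Kim et al., 2025). Theorem 1 adapts the standard portfolio construction, which takes a new solution whenever the optimum has changed by a fixed factor. Our main contribution is the matching lower bound. It does not follow from portfolio lower bounds, because it must defeat all of the exponentially many solutions inside each seed.

**Parametric optimization.** Exponentially many breakpoints are known in parametric integer and network programming (Carstensen, 1983). Theorem 3 uses the familiar device of placing solutions on a parabola, together with the quadratic gate penalty of Rosenberg (1975). We realize these in an unweighted signed graph of nearly linear size.

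## 3 PRELIMINARIES

**Signed graphs and $p$-polarity.** Graphs are simple and have at least one edge. We write $\mathbf A$ for the signed adjacency matrix and $\Delta$ for the maximum unsigned degree. A *solution* is a nonzero vector $x\in\{-1,0,1\}^V$, and its support $S$ is the set of *selected* nodes. An edge $uv$ is *consistent* if $\mathbf A_{uv}x_ux_v=1$ and *inconsistent* if this product is $-1$. The *net degree balance* of $u\in S$ is $d_x(u)=x_u(\mathbf Ax)_u$. The objective is

$$E_p(x)=\frac1p\ln\Big(\frac1{|S|}\sum_{u\in S}e^{p\,d_x(u)}\Big).$$

Its limits at $p=-\infty,0,+\infty$ are the minimum, average and maximum balance. Let $\mathrm{OPT}_p=\max_xE_p(x)$.

**Basic facts.** Both $E_p(x)$ and $\mathrm{OPT}_p$ are continuous and nondecreasing on $[-\infty,+\infty]$. A single consistent edge has value $1$ for every $p$, so $1\le\mathrm{OPT}_p\le\Delta$. For $y\in[0,1]$ we use

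$$e^y-1\le2y,\qquad \ln(1+y)\ge y/2,\qquad y/2\le1-e^{-y}\le y.$$

## 4 PROBLEM DEFINITION AND MAIN RESULTS

**Definition 1** (Seeds and loss)**.** A *seed* is a vector $\sigma\in\{-1,1\}^V$. It *contains* a solution $x$ if $x_u\in\{0,\sigma_u\}$ for all $u$. Let $\mathrm{val}_p(\sigma)$ be the largest $E_p(x)$ over the solutions contained in $\sigma$. The *loss of $k$ seeds* on a closed interval $I$ is

$$\rho_k(G,I)=\min_{\sigma^1,\dots,\sigma^k}\ \sup_{p\in I}\ \frac{\mathrm{OPT}_p}{\max_i\mathrm{val}_p(\sigma^i)},$$

where a zero denominator gives $+\infty$.

Consider any algorithm that chooses $k$ seeds from $G$ and $I$, then learns $p\in I$, and then deletes nodes. Whatever its running time, it cannot guarantee a ratio below $\rho_k(G,I)$.

We begin with the cases in which one seed is enough. The first is implicit in Anonymous (2027, Proposition 1). The second is the signed form of a standard relation between cores and densest subgraphs (see Chekuri & Torres, 2023).

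**Proposition 1.** *If $G$ is balanced, then $\rho_1(G,[-\infty,+\infty])=1$. For every $G$, $\rho_1(G,[-\infty,0])\le2$.*

In general, monotonicity gives the following bounds.

**Theorem 1.** *Let $G$ have at most $n$ nodes. For all $k\ge1$ and $p_0,w>0$,*

$$\rho_k(G,[-\infty,+\infty])\le\Delta^{1/(k+1)},\qquad \rho_k(G,[p_0,(1+w)p_0])\le2(1+wn)^{1/(k+1)}.$$

The proof uses only one solution from each seed, together with a single edge. Our main result shows that, in the worst case on narrow windows, all the other solutions in the seeds gain only a constant factor.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge3$, $k\ge1$ and $0<w\le1/\ln n$, some signed graph $G$ with at most $n$ nodes and some $p_0>0$ satisfy*

$$\rho_k(G,[p_0,(1+w)p_0])\ge c\,(1+wn)^{1/(k+1)}.$$

*The bound persists if, after $p$ is revealed, up to $n/(36(k+1)^2\ln n)$ nodes of each seed may change side.*

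Thus a single seed guarantees a constant ratio only if it is chosen with $p$ known to relative precision $O(1/n)$. Taking $w=1/\ln n$ gives the bound for the whole range.

**Corollary 1.** *The largest value of $\rho_k(G,[-\infty,+\infty])$ over graphs with at most $n$ nodes lies between $c\,(n/\ln n)^{1/(k+1)}$ and $n^{1/(k+1)}$. Hence, for every fixed $\rho>1$, the number of seeds needed in the worst case for loss at most $\rho$ is $\Theta(\log n)$.*

Exact agreement with an optimum is far more expensive. Listing all $2^{n-1}$ bipartitions achieves it, and this exponent is optimal up to logarithmic factors.

**Theorem 3.** *For all large $n$, there is a signed graph with at most $n$ nodes on which any family of seeds that contains an optimal solution for every $p\in[\ln2,\ln3]$ has size $2^{\Omega(n/(\log n\log\log n))}$.*

Finally, let $\sigma^{\rm eig}$ be the EIGEN-BIPARTITION seed of Anonymous (2027). It is $+1$ exactly where a leading eigenvector of $\mathbf A$ is nonnegative.

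**Theorem 4.** *The largest value of $\mathrm{OPT}_p/\mathrm{val}_p(\sigma^{\rm eig})$ over graphs with at most $n$ nodes is $\Theta(\sqrt n)$ for every $p\in[-\infty,0]$, and $\Theta(n)$ for every fixed $p\in(0,+\infty]$. The lower bounds hold on connected graphs whose leading eigenvector is unique up to scaling and has no zero entry.*

## 5 THE HARD INSTANCES

This section describes the graphs behind Theorem 2.

**Construction.** Fix integers $m\ge2$, $R\ge2$ and $T\ge1000m^4$. Put

$$H_i=TR^i\quad(1\le i\le m),\qquad N=2(m+1)H_m .$$

There are $N$ *shared nodes*, split into blocks $B_0,\dots,B_m$ of size $2H_m$. For each $i\in\{1,\dots,m\}$ we add:

- a *hub* $h_i$, joined negatively to $B_i$ and positively to all other shared nodes;
- $L_i$ *clique nodes*, joined positively to $h_i$ and partitioned into all-negative cliques of size $H_i$;
- $P_i$ *pendant nodes*, joined positively to $h_i$.

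There are no other edges. Here $L_i\ge4N$ is a multiple of $H_i$, and $0\le P_i\le H_i$. Both are chosen in Lemma 2. The hub has degree $D_i=L_i+P_i+N$, so $D_i+1\le2L_i$.

We consider only $p\in[1/N,2/N]$, so that $pH_i\le1$. Define

$$K_i(p)=L_i(1-e^{-pH_i}),\qquad \theta_i(p)=\frac{e^{pD_i}}{K_i(p)},$$

and note that

$$pL_iH_i/2\le K_i(p)\le pL_iH_i. \tag{1}$$

The ratio $\theta_i$ compares the gain of hub $i$ with the cost of placing all its cliques on its side. For a seed $\sigma$, let $v_i(\sigma)$ count the inconsistent edges between $h_i$ and the shared nodes. Write $y_+=\max(y,0)$. The next lemma controls all solutions in a seed at once.

**Lemma 1.** *For every $p\in[1/N,2/N]$ and every seed $\sigma$,*

$$\mathrm{val}_p(\sigma)\le1200m+\sum_{i=1}^mH_i\big(\theta_i(p)\,e^{-p\,v_i(\sigma)}-1\big)_+ .$$

*Moreover, if $1\le\theta_j(p)\le2$, then $\mathrm{OPT}_p\ge H_j(\theta_j(p)-1)/8$.*

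**Staggering the thresholds.** Let

$$\delta=\frac{m^2}{T\ln N},\qquad \gamma_i=\delta\ln H_i,\qquad p_j=\frac{1+2j\delta}{N}\quad(0\le j\le m).$$

All $p_j$ lie in $[1/N,2/N]$. Since $H_m\le N\le H_1^m$,

$$m/T\le\gamma_1\le\dots\le\gamma_m\le m^2/T. \tag{2}$$

We arrange for hub $i$ to cross its threshold between $p_{i-1}$ and $p_i$.

**Lemma 2.** *One can choose $L_i\le2N\ln N$ and $P_i$ so that, for all $i,j\in\{1,\dots,m\}$:*

1. *$\theta_i(p_j)\le1$ if $i>j$;*
2. *$\gamma_i/4\le\ln\theta_i(p_j)\le8(j-i+1)\gamma_i\le\dfrac1{4(m+1)}$ if $i\le j$.*

At $p_j$, the later hubs are therefore inactive, and the earlier ones are weaker than hub $j$ by a factor of order $R$. Call a seed *$j$-aligned* if $v_j(\sigma)<H_m/2$.

**Lemma 3.** *With the choices of Lemma 2, and for $i,j\in\{1,\dots,m\}$:*

1. *a seed $\sigma$ that is not $j$-aligned has $\mathrm{val}_{p_j}(\sigma)\le10^5\,\mathrm{OPT}_{p_j}/R$;*
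2. *if $i\ne j$, an $i$-aligned seed and a $j$-aligned seed differ on more than $H_m$ nodes.*

Hence $m-1$ seeds lose a factor $\Omega(R)$ at some $p_j$. Theorem 2 follows by taking $m=k+1$, $R$ of order $(wn)^{1/m}$, and $T$ as large as the number of nodes allows.

## 6 CONCLUSION

For $p>0$, adapting the removal rule to $p$ is not enough: the sides must adapt as well. We determined the price of fixing them on windows of relative width at most $1/\ln n$. On the whole range of $p$, a gap of $O((\log n)^{1/(k+1)})$ remains between our bounds. Our upper bounds use optimal solutions, so the trade-off for efficiently computable seeds is not determined here. The lower bounds do not apply to algorithms that freely recompute the sides from the exact value of $p$.

## A PROOFS

### A.1 Upper bounds

**Lemma 4.** *From any solution $x$ one can delete nodes to obtain a solution $y$ with $E_{-\infty}(y)\ge E_0(x)/2$.*

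*Proof.* Start with $y=x$, and repeatedly delete a node of balance less than $E_0(x)/2$. The quantity $y^\top\mathbf Ay-E_0(x)\,y^\top y$ starts at $0$ and strictly increases at each step. It is $0$ for $y=0$, so the process stops at a nonzero vector. □

**Proof of Proposition 1.** In a balanced graph, some seed makes every edge consistent. For each support, this seed maximizes all balances simultaneously, so it contains an optimum for every $p$.

For the second claim, apply Lemma 4 to an optimum for $p=0$, and take a seed containing the resulting $y$. For $p\le0$ we have $E_p(y)\ge E_{-\infty}(y)\ge\mathrm{OPT}_0/2\ge\mathrm{OPT}_p/2$. □

**Proof of Theorem 1.** Suppose that $\mathrm{OPT}_p\le U$ on a closed interval $I$. We claim that $\rho_k(G,I)\le r$, where $r=U^{1/(k+1)}$.

For $1\le i\le k$, let $q_i$ be the least $p\in I$ with $\mathrm{OPT}_p\ge r^i$, if there is one, and let $\sigma^i$ contain an optimum for $q_i$. If there is none, let $\sigma^i$ be any seed with a consistent edge. In either case $\sigma^1$ has a consistent edge, so $\mathrm{val}_p(\sigma^1)\ge1$ for all $p$.

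This proves the claim for those $p$ with $\mathrm{OPT}_p<r$. For any other $p\in I$, take the largest $i\le k$ with $\mathrm{OPT}_p\ge r^i$. Then $p\ge q_i$, so $\mathrm{val}_p(\sigma^i)\ge r^i$, while $\mathrm{OPT}_p\le r^{i+1}$. The claim follows, and $U=\Delta$ gives the first bound.

For the second bound, let $p'=(1+w)p_0$. All balances are at most $\Delta$, so $p'E_{p'}(x)\le p_0E_{p_0}(x)+wp_0\Delta$ for every $x$. Hence $\mathrm{OPT}_{p'}\le\mathrm{OPT}_{p_0}+wn$. If $\mathrm{OPT}_{p_0}\ge wn$, an optimum for $p_0$ is within a factor $2$ on the whole window. Otherwise, apply the claim with $U=2wn$. □

### A.2 The main lower bound

**Proof of Lemma 1.** Let $x$ be contained in $\sigma$ and have support $S$. Call $e^{p\,d_x(u)}-1$ the *surplus* of $u\in S$, and let $\Phi$ be the total surplus. Then

$$E_p(x)=\frac1p\ln\Big(1+\frac{\Phi}{|S|}\Big)\le\frac{\Phi}{p|S|}. \tag{3}$$

Shared and pendant nodes have degree at most $m$, so each has surplus at most $2pm$. We now fix $i$, drop it from the notation, and bound the surplus of the hub together with its cliques.

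*One clique.* Suppose that a clique $Q$ has $s$ selected nodes, and let $a_Q=\sum_{u\in Q}x_u$. A selected $u\in Q$ has balance $-x_u(a_Q-x_u)+x_ux_h\le2-a_Qx_u$. Since $p|a_Q|\le1$,

$$e^{p\,d_x(u)}\le e^{-pa_Qx_u}+e\,(e^{2p}-1)\le e^{-pa_Qx_u}+11p .$$

Define $\kappa(a)=a\sinh(pa)-H(\cosh(pa)-1)$. Since $s\le H$,

$$\sum_{u\in Q\cap S}\big(e^{-pa_Qx_u}-1\big)=s(\cosh(pa_Q)-1)-a_Q\sinh(pa_Q)\le-\kappa(|a_Q|).$$

We claim that $\kappa(a)/a^3$ decreases on $(0,H]$. With $y=pa\le1$,

$$p\,\kappa(a)=\sum_{\ell\ge1}c_\ell\,y^{2\ell},\qquad c_\ell=\frac1{(2\ell-1)!}-\frac{pH}{(2\ell)!}.$$

Here $c_1\ge1/2$ and $0<c_\ell\le1/(2\ell-1)!$. The derivative of $\sum_\ell c_\ell y^{2\ell-3}$ is therefore at most $-\frac12+\sum_{\ell\ge2}\frac{2\ell-3}{(2\ell-1)!}<0$. This proves the claim, and gives

$$\kappa(a)\ge\kappa(H)(a/H)^3=H(1-e^{-pH})(a/H)^3\qquad(0\le a\le H).$$

*All cliques of the hub.* Let $t=\sum_Q|a_Q|$, summed over the $L/H$ cliques. Then $t\le\min(L,|S|)$. By convexity of the cube, $\sum_Q\kappa(|a_Q|)\ge K\,(t/L)^3$. So, apart from $11p$ per selected node, these cliques have total surplus at most $-K\,(t/L)^3$.

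*The hub.* If $h$ is not selected, there is nothing to add. Otherwise $d_x(h)\le t+P+N-v$, because an edge that is inconsistent in $\sigma$ cannot be consistent in $x$.

- If $pt\le3$, then $p\,d_x(h)\le7$. Also $d_x(h)\le|S|$, so the hub has surplus at most $e^7p|S|$.
- If $pt>3$, then $e^{pt}\le(t/L)^3e^{pL}$, because $e^y/y^3$ increases for $y\ge3$. So the hub has surplus at most $(t/L)^3K\theta e^{-pv}$. Adding the cliques and using (1), we get at most
$$(t/L)^3K\,(\theta e^{-pv}-1)\le pH|S|\,(\theta e^{-pv}-1)_+ .$$

Summing over all hubs and using $2m+11+e^7m\le1200m$, we obtain the first statement from (3).

For the second statement, select $h_j$ and all its neighbors, with signs that make every edge at $h_j$ consistent. The hub has surplus $e^{pD_j}-1$. The shared nodes have total surplus $N(e^p-1)\ge1$, and the pendant nodes have positive surplus. Each clique node has balance $2-H_j$, so together they have surplus at least $-K_j$. Hence $\Phi\ge K_j(\theta_j-1)$.

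At most $2L_j$ nodes are selected, so (1) gives $\Phi/|S|\ge pH_j(\theta_j-1)/4$. This lower bound lies in $[0,1]$, and therefore $E_p\ge H_j(\theta_j-1)/8$. □

**Proof of Lemma 2.** Fix $i$, write $H=H_i$, and let $q=(1+(2i-1)\delta)/N$ be the midpoint of $p_{i-1}$ and $p_i$. Let $\theta(L,P)$ be the value of $\theta_i(q)$ when $L_i=L$ and $P_i=P$.

*Choice of the sizes.* The number $4N$ is a multiple of $H$, and (1) gives $\theta(4N,0)\le e^{10}/(2H)<1$. Also $\theta(L,0)\to\infty$ as $L\to\infty$. Let $L_i\ge4N$ be the largest multiple of $H$ with $\theta(L_i,0)<1$. Then $\theta(L_i,H)\ge\theta(L_i+H,0)\ge1$.

Let $P_i\le H$ be the least integer with $\theta(L_i,P_i)\ge1$. Each pendant node multiplies $\theta$ by $e^q$. Using (2), we get

$$0\le\ln\theta_i(q)\le2/N\le\gamma_i/4. \tag{4}$$

*Size of $L_i$.* From $\theta(L_i,0)<1$ and (1),

$$qL_i<\ln(qL_i)+\ln H\le qL_i/2+\ln H.$$

From $\theta_i(q)\ge1$ and (1),

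$$4L_i/N\ge qD_i\ge\ln(qL_iH/2)\ge\ln H.$$

Thus $\frac14N\ln H\le L_i\le2N\ln H\le 2N\ln N$.

*Growth in $p$.* On $[1/N,2/N]$,

$$\frac{d}{dp}\ln\theta_i(p)=D_i-\frac{H}{e^{pH}-1}\in[D_i-N,\,D_i]\subseteq[L_i,\,2L_i].$$

So a step of length $\delta/N$ increases $\ln\theta_i$ by an amount between $\gamma_i/4$ and $4\gamma_i$.

Now $p_j-q=(2(j-i)+1)\,\delta/N$. If $i>j$, this is at least one step backward, and (4) gives $\theta_i(p_j)\le1$. If $i\le j$, then

$$\gamma_i/4\le\ln\theta_i(p_j)\le\gamma_i/4+4\gamma_i(2(j-i)+1)\le8(j-i+1)\gamma_i .$$

By (2), the right side is at most $8m^3/T\le1/(4(m+1))$. □

**Proof of Lemma 3.** *Part 1.* Lemmas 1 and 2 give $\mathrm{OPT}_{p_j}\ge H_j\gamma_j/32$.

Consider the upper bound of Lemma 1 at $p_j$. The terms with $i>j$ vanish. The term with $i=j$ also vanishes, since

$$p_j\,v_j(\sigma)\ge\frac{H_m}{2N}=\frac1{4(m+1)}\ge\ln\theta_j(p_j).$$

For $i<j$ we have $\theta_i(p_j)-1\le16(j-i+1)\gamma_j$. Finally, (2) gives $m\le H_j\gamma_j/R$. Therefore

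$$\mathrm{val}_{p_j}(\sigma)\le1200m+16H_j\gamma_j\sum_{\ell\ge1}\frac{\ell+1}{R^{\ell}}\le(1200+96)\frac{H_j\gamma_j}{R}\le\frac{10^5}{R}\,\mathrm{OPT}_{p_j}.$$

*Part 2.* Let $\sigma$ be $i$-aligned and $\sigma'$ be $j$-aligned. Put $B=B_i$ if $\sigma_{h_i}=\sigma'_{h_j}$, and $B=B_0$ otherwise. Every $u\in B$ satisfies $\mathbf A_{uh_i}\sigma_{h_i}=-\mathbf A_{uh_j}\sigma'_{h_j}$. So if $\sigma_u=\sigma'_u$, then either $uh_i$ is inconsistent in $\sigma$ or $uh_j$ is inconsistent in $\sigma'$. The seeds thus agree on at most $v_i(\sigma)+v_j(\sigma')<H_m$ of the $2H_m$ nodes of $B$. □

**Proof of Theorem 2.** Put $m=k+1$ and $R=\lfloor10^{-4}(wn)^{1/m}\rfloor$. If $R<2$, then $(1+wn)^{1/m}$ is bounded by an absolute constant, and the claim follows because the loss is always at least $1$.

Otherwise, let

$$T=\Big\lfloor\frac{n}{9m^2R^m\ln n}\Big\rfloor .$$

The quantity inside the floor is at least $10^{4m}/(9m^2w\ln n)\ge2000m^4/(w\ln n)$. Since $w\ln n\le1$, rounding loses at most a factor $2$. Hence

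$$T\ge\frac{1000m^4}{w\ln n}\ge1000m^4,\qquad H_m\ge\frac{n}{18m^2\ln n},\qquad \frac{n}{9m\ln n}\le N\le\frac{n}{3m\ln n}.$$

The graph of Section 5 has at most $m+N+m(2N\ln N+N)\le3mN\ln N\le n$ nodes.

Since $N\ge9m$, we have $N^2\ge n/\ln n\ge\sqrt n$, so $\ln N\ge\frac14\ln n$. Therefore

$$\frac{p_m}{p_0}-1=\frac{2m^3}{T\ln N}\le\frac{8m^3}{T\ln n}\le w,$$

and all $p_j$ lie in the window $[p_0,(1+w)p_0]$.

Take any $k$ seeds. A permitted modification changes at most $H_m/2$ nodes, so two modifications of the same seed differ on at most $H_m$ nodes. By Lemma 3(2), each seed can be made $j$-aligned for at most one $j$. As $k<m$, there is a $j$ for which no seed can be made $j$-aligned. By Lemma 3(1), the loss at $p_j$ is at least $R/10^5=\Omega((1+wn)^{1/m})$. □

**Proof of Corollary 1.** Apply Theorem 1, and Theorem 2 with $w=1/\ln n$. Loss at most $\rho$ is always attainable when $k+1\ge\ln n/\ln\rho$. In the worst case it requires $k+1\ge\ln(n/\ln n)/\ln(\rho/c)$. □

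### A.3 Exact agreement

In this subsection $q=e^p\in[2,3]$. Maximizing $E_p(x)$ is the same as maximizing $f(x)=|S|^{-1}\sum_{u\in S}q^{d_x(u)}$.

**Lemma 5.** *For $z\in\{-1,1\}^s$, let*

$$I_q(z)=\sum_{t=1}^M\varepsilon_t\,q^{j_t}z_{u_t}z_{v_t},$$

*where $\varepsilon_t=\pm1$, $u_t\ne v_t$ and $j_t\in\{0,\dots,J\}$. There is a signed graph with $O(s+M+J)$ nodes, including one for each variable, with the following property. For every $q\in[2,3]$, every optimal solution selects all nodes, and its signs on the variable nodes maximize $I_q$.*

*Proof.* Take the $s$ variable nodes and a set $Z$ of $D=100(s+M+J+1)$ further nodes. Inside $Z$, designate $J$ padding nodes and $2M$ other nodes $y_t^+,y_t^-$.

- For each variable $u$, add two *guards* $g_u^\pm$. Join each positively to all of $Z$, and to $u$ with sign $\pm1$.
- Join $y_t^\pm$ to $u_t$ with sign $\pm1$, to $v_t$ with sign $\pm\varepsilon_t$, and positively to $j_t$ padding nodes.

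The graph has $\nu=D+3s$ nodes. Every node other than a guard has degree at most $D/2$.

Since $f(-x)=f(x)$, we may assume that $a=\sum_{u\in Z}x_u\ge0$. Call $x$ *canonical* if it is $+1$ on $Z$ and on all guards, and selects every variable node. Put $\beta=q+1/q\in[5/2,10/3]$. The guards alone show that a canonical solution has $f/q^D\ge s\beta/\nu$.

*Other solutions are worse.* Call a variable *complete* if it is selected and both its guards have sign $+1$. Let $b$ be the number of incomplete variables. The guards of sign $+1$ of a complete variable have total weight $q^a\beta$. For an incomplete variable, this weight is at most $q^a\max(2,q)\le q^a(\beta-1/3)$. All remaining selected nodes have balance at most $D/2$. Thus

$$f(x)/q^D\le\frac{2^{a-D}(s\beta-b/3)}{|S|}+2^{-D/2}.$$

If $a<D$, then $2^{D-a}|S|\ge2^{D-a}\max(a,1)\ge2(D-1)\ge3\nu/2$. So the first term is at most $\frac23s\beta/\nu$.

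If $a=D$ and $b\ge1$, then $|S|\ge\nu-3b$, and

$$\frac{s\beta}{\nu}-\frac{s\beta-b/3}{\nu-3b}=\frac{b\,(\nu/3-3s\beta)}{\nu(\nu-3b)}\ge\frac1{6\nu}.$$

In both cases, the first term is at most $s\beta/\nu-1/(6\nu)$. Since $2^{-D/2}<1/(6\nu)$, every optimum is canonical up to a global sign.

*Comparing canonical solutions.* Let $z$ be the signs of the variable nodes. These nodes have balance $0$, because their edges cancel in pairs. The total weight of the guards does not depend on $z$. Within $Z$, only the nodes $y_t^\pm$ depend on $z$, and the pair for term $t$ has weight

$$q^{2s+j_t}\big(q^{z_{u_t}+\varepsilon_tz_{v_t}}+q^{-z_{u_t}-\varepsilon_tz_{v_t}}\big)=\tfrac12\,q^{2s+j_t}\big(\beta^2+(q-1/q)^2\,\varepsilon_tz_{u_t}z_{v_t}\big).$$

So, on canonical solutions, $f$ is a strictly increasing affine function of $I_q(z)$. □

**Proof of Theorem 3.** Two $r$-bit integers can be multiplied by a Boolean circuit of size $O(r\log r\log\log r)$ (Schönhage & Strassen, 1971). Take a NAND circuit of this size that squares its input, and give each input and each gate a $0/1$ variable.

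To a gate with inputs $b,b'$ and output $b''$, assign the penalty

$$bb'+(3-2b-2b')(1-b'').$$

It is $0$ if the gate is evaluated correctly and at least $1$ otherwise. Let $\Pi$ be the sum of the penalties. Let $X(q)=\sum_{i<r}X_iq^i$ and $Y(q)=\sum_{i<2r}Y_iq^i$, where the $X_i$ and $Y_i$ are the input and output bits. Define

$$\Psi_q=(q-2)\,q^{10r}X(q)-Y(q)-q^{10r}\,\Pi .$$

Write each bit as $(1+z_0z_u)/2$, with a common extra variable $z_0$. Up to a term independent of $z$, the function $4\Psi_q$ then has the form required by Lemma 5, with $s,M,J=O(r\log r\log\log r)$. Bounded integer coefficients are obtained by repeating terms. Let $G$ be the resulting graph.

For each integer $\alpha$ with $0\le\alpha<2^r$, let $q\ge2$ solve $(q-2)q^{10r}=2\alpha$. Then $q-2\le2^{1-9r}$. By the mean value theorem, replacing $X(q),Y(q)$ with $X(2),Y(2)$ changes $\Psi_q$ by at most

$$2^{1-9r}\big(2^{r+1}r^23^r+4r^29^r\big)<1/2 .$$

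If $\Pi\ge1$, then $\Psi_q\le2^{2r+1}+\frac12-2^{10r}<-1$. If $\Pi=0$, then $Y(2)=X(2)^2$, so $\Psi_q$ differs by less than $1/2$ from $\alpha^2-(X(2)-\alpha)^2$. Hence every maximizer has $X(2)=\alpha$.

By Lemma 5, a seed that contains an optimum for this $q$ equals that optimum, and so determines $\alpha$. Therefore $2^r$ seeds are needed. Taking the largest $r$ for which $G$ has at most $n$ nodes proves the theorem. □

### A.4 The eigenvector seed

**Proof of Theorem 4.** Let $z$ be the unit leading eigenvector that defines $\sigma^{\rm eig}$. Its eigenvalue satisfies $\lambda\ge\mathrm{OPT}_0\ge1$.

*Upper bounds.* Since $z^\top\mathbf Az>0$, the seed has a consistent edge. So the ratio is at most $n$ for every $p$.

Now select each node $u$ independently with probability $|z_u|$, and give it the sign $\sigma^{\rm eig}_u$. The expectation of $x^\top\mathbf Ax$ is $\lambda$, and that of $|S|$ is at most $\sqrt n$. So the seed contains a solution with $E_0\ge\lambda/\sqrt n$. By Lemma 4 and monotonicity, $\mathrm{val}_p(\sigma^{\rm eig})\ge\mathrm{OPT}_p/(2\sqrt n)$ for all $p\le0$.

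*Lower bound for $p\le0$.* Let $n$ be large and $t=\lfloor\sqrt n/2\rfloor$. Take a positive star with center $h$ and $n-1$ leaves, and place an all-negative $K_{t,t}$ on $2t$ of the leaves. Putting the two sides of $K_{t,t}$ in opposite communities shows that $\mathrm{OPT}_p\ge t$.

The vectors that are constant on $K_{t,t}$ and constant on the other leaves form an invariant subspace. On its orthogonal complement, the eigenvalues are $0$ and $t$. The other leaves induce a star with $h$, so $\lambda\ge\sqrt{n-1-2t}>t$. Hence every leading eigenvector lies in the invariant subspace. Its entries are $z_h/(\lambda+t)$ on $K_{t,t}$ and $z_h/\lambda$ on the other leaves. It is therefore unique up to scaling, and its entries are nonzero and of one sign.

So only the edges of the star are consistent in $\sigma^{\rm eig}$. Every solution in this seed has $E_p\le E_0<2$, and the ratio is $\Omega(\sqrt n)$.

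*Lower bound for $p>0$.* Let $t=\lfloor n/2\rfloor$ be large. For every $\epsilon>0$, a random $6$-regular graph on $t$ nodes has second largest eigenvalue at most $2\sqrt5+\epsilon$ with probability tending to one (Friedman, 2008). Take such a graph with second eigenvalue below $5$, and make its edges positive. Join it to an all-negative $K_t$ by a positive perfect matching.

In an eigenbasis of the regular graph, $\mathbf A$ splits into one block and $t-1$ blocks of the respective forms

$$\begin{pmatrix}6&1\\1&1-t\end{pmatrix},\qquad\begin{pmatrix}\mu&1\\1&1\end{pmatrix}\quad(\mu<5).$$

The first block corresponds to the all-ones vector. It has a simple top eigenvalue above $6$, with a positive eigenvector. All eigenvalues of the other blocks are below $6$.

So $\sigma^{\rm eig}$ puts all nodes on one side. Every node has at most $7$ positive edges, and hence $\mathrm{val}_p(\sigma^{\rm eig})\le7$. On the other hand, a node of $K_t$ has degree $t$. Selecting it with its neighbors, and making all its edges consistent, gives $\mathrm{OPT}_p\ge t-\ln(t+1)/p$. For fixed $p\in(0,+\infty]$, the ratio is $\Omega(n)$. □
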